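# Core-Sequences without a Graph: Approximating Symmetric Submodular Cuts in Θ(log n / log log n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of parallel queries it takes to approximate the minimum cut of a symmetric submodular function. Given a value oracle on $n$ elements and a fixed $\varepsilon>0$, our algorithm finds a $(1+\varepsilon)$-minimum cut with high probability in $O(\log n/\log\log n)$ rounds of polynomially many queries. We prove that $\Omega(\log n/\log\log n)$ rounds are necessary for every approximation factor, even with quasi-polynomially many queries.

The question comes from *core-sequences*, which Koh, Weinstein and Yingchareonthawornchai introduced to approximate the Held–Karp bound in parallel. They build core-sequences from tree packings of a graph. We show that core-sequences of length $\log n$, with at most $n$ cuts per set, exist for all symmetric submodular functions, so the graph is needed only to find them. Using our algorithm in its place, we obtain a parallel approximation scheme for Cut Covering LPs whose edges are arbitrary symmetric submodular functions.

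## 1 Introduction

The Cut Covering LP asks for the cheapest edge weights under which every cut of a graph has weight at least 1. Twice its value is the Held–Karp bound for Metric TSP. Chekuri and Quanrud [CQ17] approximated it in nearly linear time, and Koh, Weinstein and Yingchareonthawornchai [KWY24] did so in nearly linear work and polylogarithmic depth. The main tool of [KWY24] is a *core-sequence*: a short list of small batches of cuts, such that raising the weight of each batch in turn raises the weight of every near-minimum cut.

Their construction has two ingredients. Submodularity and posi-modularity show that each batch is small. Karger's tree packing [Kar00] determines which cuts to examine. The first ingredient holds far beyond graphs, while the second needs an explicit graph. This suggests the following question.

> If these inequalities are all we know about the cut function, do good core-sequences still exist? How many adaptive steps does it take to find the cuts that belong in them?

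**Black-Box Cut Functions.** Let $|V|=n$. A *cut* is a set $\emptyset\ne S\subsetneq V$. A *cut function* is a submodular $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$ for all $S$. Examples include graph and hypergraph cuts, matroid connectivity, and the mutual information between two parts of a system. Given value oracles for cut functions $f_1,\dots,f_m$ and costs $c\in\mathbb R^m_{>0}$, the Cut Covering LP becomes

$$\min\Big\{c^\top y:\ \sum_{e=1}^m y_ef_e(S)\ge1\text{ for every cut }S,\ \ y\ge0\Big\}.\tag{1}$$

There may now be exponentially many near-minimum cuts. Nevertheless, good core-sequences exist.

**Theorem 1.1.** *Every epoch of the algorithm of [KWY24] on (1) has a core-sequence of length $\lfloor\log n\rfloor$ in which each set has at most $n$ cuts.*

**The Cost of Finding a Cut.** To fill a batch, we must at least be able to find one light cut. For graphs, a single round of $O(n^2)$ queries reveals every edge weight. For general cut functions, the best published bound we know is $O(n\log n)$ rounds, and we know of no superconstant lower bound. Our main result settles the number of rounds for every approximation factor greater than 1.

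**Theorem 1.2 (Main).** *Let $f$ be a cut function on $n$ elements, given by a value oracle.*

1. *Let $n\le Q\le 2^n$. A randomized algorithm with at most $Q$ queries per round needs $\Omega(\log n/\log\log Q)$ rounds to decide, with probability $2/3$, whether $f$ has a cut of value zero.*
2. *For every fixed $\varepsilon\in(0,1)$, a randomized algorithm finds a $(1+\varepsilon)$-minimum cut with high probability in $O(\log n/\log\log n)$ rounds and $n^{O(1/\varepsilon)}$ queries.*

An approximate minimum cut answers the question in part 1 after one more query. So the lower bound applies to every approximation factor, and to exact minimization. Taking $m=1$ shows that it also applies to (1). For the LP we have the following upper bound.

**Theorem 1.3.** *For every fixed $\varepsilon\in(0,1)$, a randomized algorithm computes a $(1+\varepsilon)$-approximate solution to a feasible instance of (1), with $m\ge2$, with high probability. It uses $O(\log n\log m)$ rounds and $\mathrm{poly}(n,m)$ queries.*

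Apart from the queries, both algorithms take polynomial work and polylogarithmic depth. We do not achieve nearly linear work. We also leave open whether exact minimization is possible in $O(\log n/\log\log n)$ rounds, and whether the bound in Theorem 1.3 is tight.

### 1.1 The MWU Framework

We recall what we need from the multiplicative weights update (MWU) method of [KWY24, Algorithm 3]. On (1), it maintains nondecreasing weights $w\in\mathbb R^m_{>0}$. The *weight* of a cut is its value under the cut function $f_w:=\sum_e w_ef_e/c_e$. The method also maintains a lower bound $\lambda$ on the minimum weight.

An *epoch* is a period in which $\lambda$ is constant. It is *cleared* once every cut has weight at least $(1+\varepsilon)\lambda$, and $\lambda$ is then multiplied by $1+\varepsilon$.

The subroutine Focus receives a batch $\tilde B$ of cuts lighter than $(1+\varepsilon)\lambda$. It increases $w$ until none of them is, unless the method's stopping condition is met first. It needs only the values $f_e(S)$ for $S\in\tilde B$, and takes $\mathrm{poly}(\log m,\log|\tilde B|,1/\varepsilon)$ iterations [KWY24, Lemma 3.6]. A *core-sequence* is a sequence of batches that clears the epoch.

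However the batches are chosen, the method stops within $O(\log m/\varepsilon^2)$ epochs with a $(1+O(\varepsilon))$-approximate solution [KWY24, Theorem 3.3 and Lemma 3.4].

### 1.2 Our Approach

**Hiding a Hierarchy.** The hard function is a sum of penalties charged by a tree of gates, whose leaves are the elements in random order. Each gate has one *leader* input and many *anchor* inputs. If its inputs agree up to a tolerance, it copies the leader and charges nothing. In all cases, its output stays close to the mean of its anchors.

A query chosen without knowing how some level is wired gives that level's gates random samples as anchors. Their outputs then nearly agree, so all higher levels charge nothing. Hence each round reveals only one level.

The difficulty is that the tolerances grow geometrically from level to level, so $\ell$ levels call for accuracy $2^{-\Theta(\ell)}$ at the bottom. Reaching that accuracy by one average requires fan-in $2^{\Theta(\ell)}$, which would give only $\ell=\Theta(\sqrt{\log n})$. Instead we gain one digit at a time, by averaging less accurate gates *of the same level*. This keeps the fan-in at $O(\log Q)$ and the depth at $O(\ell)$.

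**Several Contraction Steps per Round.** A random ordering splits the value of any set into pairwise interactions, through the chain rule. These interactions support a random contraction step that shrinks the ground set by a constant factor and preserves a light cut with constant probability.

To save a factor of $\log\log n$, we run many such steps without new queries. One round predicts a bounded-degree graph that captures the strong interactions of all small sets. A second round evaluates every small connected set of this graph. These values suffice whichever clusters the contractions later form.

### 1.3 Related Work

Queyranne [Que98] minimizes a cut function with $O(n^3)$ queries by a sequential ordering method. See [Nag10, IK26] for other orderings and [GPRW20] for lower bounds on the number of queries. Few-round algorithms for graphs with a subquadratic query budget are studied in [KK25].

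For general submodular minimization, Jiang's algorithm [Jia21] takes $O(n\log n)$ rounds. Running it in parallel for all pairs of elements to be separated gives the bound quoted above. For integer values in $[-W,W]$, $\tilde O(n^{1/3}W^{2/3})$ rounds suffice [CGJS23]. Lower bounds of $\Omega(\log n/\log\log n)$, $\tilde\Omega(n^{1/3})$ and $\Omega(n/\log n)$ rounds were proved in [BS20], [CCK21] and [CGJS22]. Those functions are not symmetric. Theorem 1.2(2) shows that polynomial lower bounds cannot hold for approximating cut functions.

We borrow several ideas. Hiding structure by concentration appears in [SF11, BS20, CCK21], and repairing submodularity with rapidly decreasing weights appears in [CGJS22]. Partial minimization of lattice-submodular functions is due to Topkis [Top78]. Random contraction is due to Karger [Kar93], and has been extended to hypergraphs [GKP17, CXY18] and polymatroid quotients [CCZ26]. Choosing a contraction threshold from the lightest cut seen follows Matula [Mat93]. The proof of Theorem 1.1 is a tree-free form of [KWY24, Lemma 4.3].

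For explicit packing and covering LPs, Diakonikolas and Kornowski [DK26] recently improved the dependence on the accuracy to $1/\varepsilon$. We do not optimize this dependence.

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 proves Theorem 1.1. Sections 4 and 5 prove the two parts of Theorem 1.2, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

**Model of Computation.** In each round, an algorithm submits a collection of sets and receives their real values. The lower bound places no limit on other computation. Logarithms are base 2, and $x_+:=\max\{x,0\}$.

**Cut Functions.** Every cut function is nonnegative and *posi-modular*:
$$f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X).$$
For disjoint sets $X,Y,Z$, let
$$I(X;Y\mid Z):=f(X\cup Z)+f(Y\cup Z)-f(X\cup Y\cup Z)-f(Z).$$
We omit $Z$ when it is empty. This quantity is symmetric in $X,Y$ and nonnegative, and $I(X;V\setminus X)=2f(X)$. It satisfies the *chain rule*
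$$I(X;Y\cup Y'\mid Z)=I(X;Y\mid Z)+I(X;Y'\mid Y\cup Z).$$
Since $f$ is symmetric, it also satisfies
$$I(X;Y\mid Z)=I\big(X;Y\mid V\setminus(X\cup Y\cup Z)\big).\tag{2}$$

*Contracting* a partition $\mathcal P$ means restricting $f$ to unions of its classes, which gives a cut function on $\mathcal P$. We say that $\mathcal P$ *preserves* $S$ if $S$ is such a union.

**Concentration.** Draw $k$ samples, with or without replacement, from values lying in an interval of length $R$. Their mean deviates from its expectation by more than $\eta R$ with probability at most $2e^{-2k\eta^2}$ [Hoe63]. For $k$ independent samples of a real random variable, the same expression bounds the probability that the empirical and true distribution functions differ anywhere by more than $\eta$ [Mas90].

## 3 Core-Sequences for Cut Functions

**Lemma 3.1.** *Let $\tau>0$ and $s\ge1$. Suppose every nonempty set of size less than $s$ has $f$-value at least $\tau$. Then $\mathcal B:=\{X:0<|X|<2s,\ f(X)<\tau\}$ has at most $n$ members.*

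*Proof.* Every member of $\mathcal B$ has size at least $s$. Let $X,Y\in\mathcal B$ be incomparable. By posi-modularity, $X\setminus Y$ or $Y\setminus X$ lies in $\mathcal B$. This has two consequences.

First, distinct minimal members are disjoint, so there are at most $n/s$ of them. Second, incomparable members share fewer than $s$ elements. Hence the members containing a given minimal member form a chain. Their sizes lie in $[s,2s)$, so the chain has at most $s$ members. ∎

*Proof of Theorem 1.1.* For $i=1,\dots,\lfloor\log n\rfloor$, let $\tilde B_i$ consist of the cuts of size less than $2^i$ that are lighter than $(1+\varepsilon)\lambda$ after $\tilde B_1,\dots,\tilde B_{i-1}$ have been processed. Weights never decrease, so Lemma 3.1 with $s=2^{i-1}$ gives $|\tilde B_i|\le n$. At the end, no cut of size at most $n/2$ is light. By symmetry, the epoch is cleared. ∎

## 4 The Lower Bound

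### 4.1 Gates

Fix an integer $K\ge1$. A *gate* with tolerance $\delta\in(0,1]$ has a leader input $y_0$ and anchor inputs $y_1,\dots,y_K$, all in $[-1,1]$. Define
$$E(y,t):=\frac\delta4(y_0-t)^2+\frac1{2K}\sum_{i=1}^K\big(|y_i-t|-\delta\big)_+^2 .$$
This is strictly convex in $t$. The *output* $z(y)$ is its minimizer, and the *penalty* $\pi(y)$ is its minimum value. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

**Lemma 4.1.** *A gate has the following properties.*

1. *The output is odd, nondecreasing and lies in $[-1,1]$. The penalty is even and lies in $[0,1]$.*
2. *We have $\pi(y)=0$ if and only if $|y_i-y_0|\le\delta$ for all $i$. In that case $z(y)=y_0$.*
3. *The output is within $2\delta$ of the mean of the anchors.*
4. *We have $\pi(y)+\pi(y')\ge\pi(y\wedge y')+\pi(y\vee y')$. If equality holds, then $z(y\wedge y')=z(y)\wedge z(y')$ and $z(y\vee y')=z(y)\vee z(y')$.*

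*Proof.* Let $\sigma(x):=\operatorname{sign}(x)(|x|-\delta)_+$. The output is the unique root $z$ of
$$\frac\delta2(y_0-z)+\frac1K\sum_{i=1}^K\sigma(y_i-z)=0.$$
The left side is odd in $(y,z)$, nondecreasing in $y$ and strictly decreasing in $z$. Together with $E(-y,-t)=E(y,t)$ and $E(y,0)\le1$, this gives part 1. Part 2 is immediate from the definition of $E$. Part 3 follows from $|y_0-z|\le2$ and $|\sigma(x)-x|\le\delta$.

For convex $\psi$, the map $(a,t)\mapsto\psi(a-t)$ is submodular on $\mathbb R^2$. So with $z=z(y)$ and $z'=z(y')$,
$$\pi(y)+\pi(y')\ge E(y\wedge y',z\wedge z')+E(y\vee y',z\vee z')\ge\pi(y\wedge y')+\pi(y\vee y').$$
The equality case follows because minimizers are unique. ∎

### 4.2 The Hard Functions

Fix $\ell\ge1$. We build a rooted tree in which each node has a *type* $(k,s)$, consisting of a *level* $k\ge0$ and a *scale* $s\ge0$.

- A node of level 0 is a leaf.
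- A node of type $(k,0)$ with $k\ge1$ has one child, its leader, of type $(k-1,2)$. It copies that child's output and has penalty 0.
- A node of type $(k,s)$ with $k,s\ge1$ is a gate of tolerance $\delta_s:=10^{-s}$. Its leader has type $(k-1,s+2)$, and its $K$ anchors have type $(k,s-1)$.

The root has type $(\ell+1,1)$. The *height* of a node is $3k+s$, and it drops by exactly one from parent to child. Hence there are at most $(K+1)^{3\ell+4}$ leaves. Distinct nodes of the same type root disjoint, isomorphic subtrees.

Label the leaves bijectively with the elements of $V$. On a set $A\subseteq V$, a leaf outputs $1$ if its element is in $A$, and $-1$ otherwise. This defines an output $z_x(A)$ and a penalty $\pi_x(A)$ at each internal node $x$. For a small $\omega>0$, let
$$f^+(A):=\sum_x\omega^{\operatorname{height}(x)}\,\pi_x(A).$$
Let $f^0$ be the same sum without the root's term.

**Lemma 4.2.** *There is an $\omega>0$, independent of the labelling, for which $f^+$ and $f^0$ are cut functions. Every cut has positive value under $f^+$, while some cut has value zero under $f^0$.*

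*Proof.* By Lemma 4.1(1), the outputs are nondecreasing in $A$. Complementing $A$ negates all outputs and preserves all penalties. By Lemma 4.1(2), both functions vanish on $\emptyset$.

For distinct $u,v\notin A$, put
$$\Delta g:=g(A+u)+g(A+v)-g(A)-g(A+u+v).$$
We must show $\Delta f^+,\Delta f^0\ge0$. Let $\gamma$ be the least positive value of $\Delta\pi_x$ over all $x,A,u,v$, and set $\omega:=\min\{1/2,\gamma/4\}$.

Let $x$ be the lowest common ancestor of $u$ and $v$, and let $h$ be its height. Only $x$ and its ancestors can contribute to the difference. Let $y,y'$ be the inputs of $x$ on $A+u$ and $A+v$. Since $u$ and $v$ lie below different children, the inputs on $A$ and $A+u+v$ are $y\wedge y'$ and $y\vee y'$. So $\Delta\pi_x\ge0$ by Lemma 4.1(4).

If $\Delta\pi_x>0$, then $x$ contributes at least $\gamma\omega^h$. Its ancestors contribute at least $-2\sum_{j>h}\omega^j\ge-4\omega^{h+1}$, so the total is nonnegative.

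If $\Delta\pi_x=0$, assume without loss of generality that $z_x(A+u)\le z_x(A+v)$. Lemma 4.1(4) gives $z_x(A)=z_x(A+u)$ and $z_x(A+v)=z_x(A+u+v)$. Thus adding $u$ to $A$ or to $A+v$ changes no input of any ancestor, and every ancestor contributes zero. This proves submodularity of $f^+$. The same argument covers $f^0$, where all terms vanish if $x$ is the root.

Suppose $f^+(A)=0$. All tolerances are less than 2. So by Lemma 4.1(2) and induction on the height, the leaves below each node lie all inside $A$ or all outside it. Hence $A$ is not a cut. Finally, $f^0$ vanishes on the set of leaves below the root's leader. ∎

### 4.3 Hiding the Upper Levels

Fix a set $A$ and a level $k\ge1$. Among the outputs of all nodes of type $(k,s)$, let $\bar z_s$ be the mean and let $R_s$ be the maximum minus the minimum. The scales occurring at level $k$ form an interval starting at 0.

**Definition 4.3.** The set $A$ is *$k$-typical* if, at every node of type $(k,s)$ with $s\ge1$, the mean of the anchors is within $R_{s-1}/40$ of $\bar z_{s-1}$.

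**Lemma 4.4.** *If $A$ is $k$-typical, then every node of level greater than $k$ has penalty zero on $A$.*

*Proof.* We first show by induction that $R_s\le8\delta_s$, where $\delta_0=1$. We have $R_0\le2$. For $s\ge1$, Lemma 4.1(3) puts every output of type $(k,s)$ within
$$2\delta_s+R_{s-1}/40\le4\delta_s$$
of $\bar z_{s-1}$. This gives $R_s\le8\delta_s$, and also $|\bar z_s-\bar z_{s-1}|\le4\delta_s$.

It follows that every level-$k$ output of scale at least $s+1$ is within $\sum_{i>s}4\delta_i=\frac49\delta_s$ of $\bar z_s$. Any two such outputs therefore differ by less than $\delta_s$.

We now claim that a node of type $(k',s)$ with $k'>k$ has penalty zero, and that its output equals that of some level-$k$ node of scale at least $s+2$. We use induction on the height. The leader's output is that of a level-$k$ node of scale at least $s+2$, either directly or by induction. Each anchor's output is that of a level-$k$ node of scale at least $s+1$. So all inputs agree within $\delta_s$, and Lemma 4.1(2) proves the claim. ∎

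From now on the labelling is uniformly random. Let $\mathcal K_j$ be the unordered collection of labelled subtrees rooted at nodes of level at most $j$, together with their types. It does not record where those subtrees sit in the whole tree. It determines $\mathcal K_{j-1}$, and also the sum $f_{\le j}$ of the terms of $f^+$ at levels at most $j$.

**Lemma 4.5.** *If $A$ is determined by $\mathcal K_{k-1}$, then $A$ is $k$-typical with probability at least $1-2ne^{-K/800}$.*

*Proof.* Fix a node of type $(k,s)$ with $s\ge1$. Condition on $\mathcal K_{k-1}$ and on the set of labelled subtrees rooted at nodes of type $(k,s-1)$. This fixes $A$, $\bar z_{s-1}$ and $R_{s-1}$.

Permuting these subtrees among their positions preserves both the distribution of the labelling and the information on which we conditioned. So the anchors of our node form a uniform sample of size $K$ without replacement. Apply Hoeffding's bound with $\eta=1/40$, and take a union bound over the fewer than $n$ nodes that have anchors. ∎

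*Proof of Theorem 1.2(1).* Let $K:=\lceil800\ln(20n^2Q)\rceil$, and take the largest $\ell$ with $(K+1)^{3\ell+4}\le n$. If no $\ell\ge1$ qualifies, then $\log n/\log\log Q=O(1)$, and the claim holds because one round is necessary. Otherwise $\ell=\Omega(\log n/\log\log Q)$.

If the tree has fewer than $n$ leaves, attach each remaining element to one fixed element by a unit edge. Adding the cut function of this star preserves Lemma 4.2 and reveals nothing about the labelling, so we ignore it.

Consider an algorithm with $\ell$ rounds, and fix its random choices. Run it in an ideal execution where the queries of round $k$ are answered by $f_{\le k}$. These queries are determined by $\mathcal K_{k-1}$. By Lemma 4.5, with probability at least
$$1-2n\ell Qe^{-K/800}\ge9/10,$$
every query of every round $k$ is $k$-typical. On this event, Lemma 4.4 shows that all ideal answers agree with both $f^+$ and $f^0$, because the root has level $\ell+1$.

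The algorithm's acceptance probabilities on $f^+$ and $f^0$ therefore differ by at most $1/10$. It cannot be correct with probability $2/3$ on both. ∎

## 5 Approximating the Minimum Cut

Let $b_0:=\lceil c_0/\varepsilon\rceil$ for a large absolute constant $c_0$. The algorithm consists of *phases*. A phase receives a cut function on $n$ elements and an integer $b\ge b_0$ with $n\ge2^{b^3}$. Its goal is to shrink the ground set by a factor of $\sqrt b$. Set
$$p:=b^{-2},\qquad\rho:=b^{-2b-4},\qquad D:=6b^3/\rho.$$
The numerical estimates below hold when $c_0$ is large enough.

### 5.1 Random Schedules

A *schedule* gives each $v\in V$ an independent uniform time $t_v\in[0,1]$. Let $P_u:=\{v:t_v<t_u\}$. Split $V$ into a first, middle and last part:
$$F:=\{v:t_v<p\},\qquad M:=\{v:p\le t_v\le1-p\},\qquad L:=\{v:t_v>1-p\}.$$
For a nonempty set $X$ and $u\notin X$, define the *interaction*
$$\phi_u(X):=\begin{cases}I(u;X\mid P_u\setminus X)&\text{if }X\subseteq M,\\0&\text{otherwise.}\end{cases}$$
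It can be evaluated with four queries. By the chain rule,
$$\sum_{u\notin X}\phi_u(X)=2f(X)\qquad\text{whenever }X\subseteq M.\tag{3}$$

For the analysis, fix a cut $S$ and let $T:=V\setminus S$. Write $S_u:=P_u\cap S$ and $F_S:=F\cap S$, and similarly for the other sets. Let $h_u$ be the maximum of $\phi_u(X)$ over all nonempty subsets $X$ of the side not containing $u$. For $X\subseteq T$, define
$$\operatorname{err}(X):=I(F_S;X\setminus F\mid F_T)+I(L_S;X\setminus L\mid L_T)+\sum_{u\in M_S}I(u;X\mid P_u\setminus X).$$
For $X\subseteq S$, exchange the roles of $S$ and $T$.

The next lemma bounds the interactions across the cut. Its second part has leading constant 2, matching (3). This is what allows a factor of $1+\varepsilon$.

**Lemma 5.1.** *For every schedule, $\sum_{u\in V}h_u\le4f(S)$. Moreover, for every nonempty $X\subseteq T\cap M$,*
$$\sum_{u\in T}h_u+\sum_{u\in S}\phi_u(X)\le2f(S)+\operatorname{err}(X).$$

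*Proof.* For $u\in T$, let $a_u:=I(u;S\mid T_u)$. The chain rule gives $\sum_{u\in T}a_u=2f(S)$. For $Y\subseteq S$, it also gives
$$\phi_u(Y)\le I(u;Y\cup S_u\mid T_u)\le a_u.$$
So $h_u\le a_u$. Adding the corresponding bound for $S$ proves the first claim.

For the second claim, consider $u\in F_T$. A set $Y\subseteq S\cap M$ is disjoint from $P_u$, so
$$h_u\le I(u;S\setminus P_u\mid P_u)=a_u-I(u;S_u\mid T_u).\tag{4}$$
Inserting the elements of $F$ in time order gives
$$I(F_S;F_T)=\sum_{u\in F_S}I(u;T_u\mid S_u)+\sum_{u\in F_T}I(u;S_u\mid T_u).$$
Expanding over $F_S$ alone gives
$$I(F_S;F_T\cup X)\ge\sum_{u\in F_S}I(u;T_u\cup X\mid S_u)=\sum_{u\in F_S}\big(I(u;T_u\mid S_u)+\phi_u(X)\big).$$
Subtracting the previous identity, we obtain
$$\sum_{u\in F_S}\phi_u(X)\le I(F_S;X\mid F_T)+\sum_{u\in F_T}I(u;S_u\mid T_u).$$
Combining this with (4) yields
$$\sum_{u\in F_T}h_u+\sum_{u\in F_S}\phi_u(X)\le I(F_T;S)+I(F_S;X\mid F_T).\tag{5}$$

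By (2), reversing time leaves every interaction unchanged. So (5) also holds with $L$ in place of $F$. We have $I(F_T;S)=\sum_{u\in F_T}a_u$, and (2) gives
$$I(L_T;S)=I(L_T;S\mid T\setminus L)=\sum_{u\in L_T}a_u.$$
Add the two versions of (5), the inequalities $h_u\le a_u$ for $u\in M_T$, and the terms $\phi_u(X)$ for $u\in M_S$. ∎

The error term is small for most members of any large disjoint family.

**Lemma 5.2.** *We always have $0\le\operatorname{err}(X)\le6f(S)$. If $X_1,\dots,X_k\subseteq T$ are disjoint and have size at most $b$, then*
$$\frac1k\sum_{i}\mathbb E[\operatorname{err}(X_i)]\le8f(S)\,\zeta,\qquad\text{where }\zeta:=\sqrt{p^{-b}/k}.$$

*Proof.* Let $Y$ contain each element of $T$ independently with probability $q\in[p,1-p]$, and let $\psi:2^T\to[0,a]$. The variables $\Lambda_i:=q^{-|X_i|}\mathbf 1[X_i\subseteq Y]$ are independent, with mean 1 and variance at most $p^{-b}$. Also, $\mathbb E\,\psi(Y\cup X_i)=\mathbb E[\Lambda_i\psi(Y)]$. By Cauchy–Schwarz,
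$$\Big|\frac1k\sum_i\mathbb E\,\psi(Y\cup X_i)-\mathbb E\,\psi(Y)\Big|\le a\zeta.$$
The same holds for $Y\setminus X_i$, by using $1-q$.

Condition on the times of $S$. The first term of $\operatorname{err}(X)$ equals $\psi(F_T\cup X)-\psi(F_T)$ for $\psi(Y):=I(F_S;Y)\in[0,2f(S)]$. Its average is thus at most $2f(S)\zeta$. The second term is treated in the same way.

For $u\in M_S$, the corresponding summand equals $\psi_u(T_u\cup X)-\psi_u(T_u\setminus X)$, where $\psi_u(Y):=I(u;Y\mid S_u)$. The values of $\psi_u$ lie in $[0,I(u;T\mid S_u)]$, and these upper bounds sum to at most $2f(S)$. Taking $q=t_u$ bounds the average of the third term by $4f(S)\zeta$. The same ranges show that each of the three terms lies in $[0,2f(S)]$. ∎

Finally, a strong interaction with a small set can be detected from one of its elements.

**Lemma 5.3.** *For $1\le|X|\le b$, $u\notin X$ and $x>0$,*
$$\Pr[\phi_u(X)>bx]\le2p+p^{-b}\sum_{v\in X}\Pr[\phi_u(\{v\})>x].$$

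*Proof.* We have $u\notin M$ with probability $2p$. Condition on the times outside $X=\{v_1,\dots,v_j\}$, which fixes $Z:=P_u\setminus X$. Suppose that $u\in M$ and $I(u;X\mid Z)>bx$. By the chain rule, some $i$ satisfies
$$I(u;v_i\mid Z\cup\{v_1,\dots,v_{i-1}\})>x.$$
With conditional probability at least $p^b$, we have $v_1,\dots,v_{i-1}\in F$, $v_i\in M$ and $v_{i+1},\dots,v_j\in L$. In that case $\phi_u(\{v_i\})>x$. Averaging over the conditioning proves the lemma. ∎

### 5.2 The Phase Algorithm

1. **Sample.** Draw $n$ independent schedules. Write $\hat{\mathbb E}$ and $\hat\Pr$ for averages over them.

2. **Predict (first round).** Evaluate $\phi_u(\{v\})$ for all $u\ne v$ in every schedule.
   - The *score* of $u$ for $v$ is the $(\lfloor\rho n\rfloor+1)$-th largest of these $n$ values. It exceeds $x$ exactly when $\hat\Pr[\phi_u(\{v\})>x]>\rho$.
   - The *list* of $v$ consists of $D$ elements with the highest scores for $v$. A *hub* is an element on more than $bD$ lists.
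   - Let $\Gamma$ be the graph on the non-hubs in which two elements are adjacent if either is on the other's list.
   - Let $\mathcal X$ consist of the vertex sets of connected subgraphs of $\Gamma$ with at most $b$ vertices.

3. **Evaluate (second round).** For all $X\in\mathcal X$, evaluate $f(X)$ and all interactions $\phi_u(X)$ in every schedule. Take a number $0<\mu\le\min_{X\in\mathcal X}f(X)$, to be specified by the calling algorithm. Put $\tau:=\mu/(1+\varepsilon)$.

4. **Contract.** Start with the partition $\mathcal P$ into singletons. While $|\mathcal P|\ge n/\sqrt b$, and at most $\lceil24\ln b\rceil$ times, perform the following *step*.
   - For each schedule, class $C$ and $u\notin C$, let $W_u(C):=\max\{\phi_u(X):X\in\mathcal X,\ X\subseteq C\}$. An empty maximum is 0.
   - For each schedule and each $u$, draw an independent exponential variable $\theta_u$ with mean $n\varepsilon\tau$.
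   - Simultaneously for all schedules and all $u$, merge the class of $u$ with every class $C$ for which $W_u(C)>\theta_u$.

5. Return $\mathcal P$ if $|\mathcal P|<n/\sqrt b$, and fail otherwise.

There are fewer than $n/b$ hubs, and $\Gamma$ has maximum degree at most $(b+1)D$. Each member of $\mathcal X$ is traced by a walk of length at most $2b$. Hence $|\mathcal X|\le n\,b^{O(b^2)}\le n^2$, and a phase makes $O(n^4)$ queries.

### 5.3 Analysis

Call the sample *good for $S$* if the following hold for all $X$ with $1\le|X|\le b$:

- **(G1)** $\big|\hat\Pr[\phi_u(X)>x]-\Pr[\phi_u(X)>x]\big|\le\rho$ for all $u\notin X$ and all $x$;
- **(G2)** $\hat\Pr[X\not\subseteq M]\le3/b$;
- **(G3)** $\hat{\mathbb E}[\operatorname{err}(X)]\le\mathbb E[\operatorname{err}(X)]+6\rho f(S)$, if $X$ lies on one side of the cut.

Note that $\Pr[X\not\subseteq M]\le2/b$. By Section 2, the sample fails to be good with probability at most $6n^{b+1}e^{-2\rho^2n}\le1/2$. Since these conditions cover all small sets, we may apply them to sets that depend on the sample.

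For a class $C$, define its *surplus*
$$g(C):=\hat{\mathbb E}\sum_{u\notin C}\big(W_u(C)-h_u\big)_+.$$

**Lemma 5.4.** *Suppose the sample is good for $S$ and $f(S)\le\tau$. Let $\mathcal P$ preserve $S$ and have $N\ge n/\sqrt b$ classes. Then at least $N/6$ classes have surplus at least $\varepsilon\tau$.*

*Proof.* Call a class *ordinary* if it has at most $b$ elements and no hub. At most $2n/b\le N/3$ classes are not ordinary. So one side, say $T$, contains at least $N/3$ ordinary classes. In each such class $C$, choose a connected component $X_C$ of $\Gamma[C]$. These sets are disjoint members of $\mathcal X$.

By Lemma 5.2 and (G3), the average of $\hat{\mathbb E}[\operatorname{err}(X_C)]$ over these classes is at most
$$8\tau\sqrt{3b^{2b}/N}+6\rho\tau\le\tau/b.$$
Hence at least $N/6$ of them satisfy $\hat{\mathbb E}[\operatorname{err}(X_C)]\le2\tau/b$. Fix such a class $C$, and put $X:=X_C$ and $x:=\mu/b^3$.

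*Case 1: some $u\in C\setminus X$ has score greater than $x$ for some $v\in X$.* Since $X$ is a component of $\Gamma[C]$, the element $u$ is not on the list of $v$. So all $D$ elements on that list have score greater than $x$. At least $D-b$ of them lie outside $C$, and each such element $u'$ has $\hat{\mathbb E}\,W_{u'}(C)\ge\rho x$. By the first claim of Lemma 5.1,
$$g(C)\ge(D-b)\rho x-4\tau\ge5\mu-4\tau\ge\varepsilon\tau.$$

*Case 2: all these scores are at most $x$.* For $u\in C\setminus X$, Lemma 5.3 and (G1) give
$$\hat\Pr[\phi_u(X)>bx]\le2p+2b\rho p^{-b}+\rho\le3p.$$
Consequently,
$$\hat{\mathbb E}\sum_{u\in C\setminus X}\min\{\phi_u(X),2\mu\}\le b(bx+6p\mu)=7\mu/b.\tag{6}$$

In a schedule with $X\subseteq M$, equation (3) and the second claim of Lemma 5.1 give
$$\sum_{u\in T\setminus X}\big(\phi_u(X)-h_u\big)_+\ge2f(X)-2f(S)-\operatorname{err}(X)\ge2\varepsilon\tau-\operatorname{err}(X).$$
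The last expression is at most $2\mu$. So it remains a lower bound when each summand on the left is capped at $2\mu$.

Now remove the summands with $u\in C\setminus X$, and average over the schedules using (G2) and (6). Since $W_u(C)\ge\phi_u(X)$ and $\mu\le2\tau$,
$$g(C)\ge\Big(1-\frac3b\Big)2\varepsilon\tau-\frac{2\tau}b-\frac{7\mu}b\ge2\varepsilon\tau-\frac{22\tau}b\ge\varepsilon\tau.\qquad∎$$

**Lemma 5.5 (Phase).** *Suppose the sample is good for $S$ and $f(S)\le\tau$. With probability at least $b^{-O(1/\varepsilon)}$, the phase returns a partition that preserves $S$.*

*Proof.* Consider a step that starts with $N\ge n/\sqrt b$ classes preserving $S$. By Lemma 5.1, with probability at least $e^{-4/\varepsilon}$ we have $\theta_u\ge h_u$ for all $u$ in all schedules. On this event no merge crosses the cut.

Conditioned on this event, the differences $\theta_u-h_u$ are again independent exponentials with mean $n\varepsilon\tau$. So a class $C$ is merged with another class with probability at least $1-e^{-g(C)/(\varepsilon\tau)}$. For the classes given by Lemma 5.4, this exceeds $1/2$. With probability at least $1/3$, at least a quarter of these classes are therefore merged. The number of classes then falls by at least $N/48$.

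Thus each step preserves $S$ and makes this much progress with probability at least $e^{-4/\varepsilon}/3$. Since $(47/48)^{\lceil24\ln b\rceil}<1/\sqrt b$, the lemma follows. ∎

*Proof of Theorem 1.2(2).* Let $n_0:=2^{b_0^3}$. One *run* proceeds as follows. While the current ground set has size $n'\ge n_0$, execute a phase with $b:=\lfloor(\log n')^{1/3}\rfloor$ and $\mu:=\min_{X\in\mathcal X}f(X)$, and contract the returned partition. Stop if $\mu=0$ or the phase fails. Once $n'<n_0$, query all subsets.

Let $S$ be a minimum cut. If some phase has $\mu=0$ or $\mu<(1+\varepsilon)f(S)$, then the run has queried a $(1+\varepsilon)$-minimum cut. In every other phase, Lemma 5.5 applies whenever the sample is good. The values $\sqrt b$ over the successful phases have product at most $n$. Hence a run queries a $(1+\varepsilon)$-minimum cut with probability at least $n^{-O(1/\varepsilon)}$. We execute $n^{O(1/\varepsilon)}$ independent runs in parallel and return the best cut queried.

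While $n'\ge2^{\sqrt{\log n}}$, each phase shrinks the ground set by a factor of $(\log n)^{\Omega(1)}$. There are $O(\log n/\log\log n)$ such phases. Every later phase at least halves the ground set, so at most $\sqrt{\log n}$ remain. Each phase takes two rounds.

The other operations are sampling, sorting, enumerating short walks and computing connected components. They take polynomial work and polylogarithmic depth. ∎

## 6 Approximating the Cut Covering LP

*Proof of Theorem 1.3.* We run the method of Section 1.1 with two changes.

- Focus uses the threshold $\mu:=(1+\varepsilon)^2\lambda$. In the correctness proof of [KWY24], this only replaces the factor $1+\varepsilon$ in their Lemma 3.1 by $(1+\varepsilon)^2$.
- The initial $\lambda$ is a lower bound within a factor 2 of the minimum weight, computed by Theorem 1.2. This adds $O(1/\varepsilon)$ epochs.

It remains to raise every cut to weight $\tau:=(1+\varepsilon)\lambda$ in $O(\log n)$ rounds per epoch. We maintain $Z$ runs, each with its own partition, initially into singletons. A *stage* has three parts.

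1. From each run, collect all cuts that are unions of at most $b_0$ classes. If the run has fewer than $n_0$ classes, collect all cuts that are unions of its classes.
2. Query every $f_e$ on these cuts, and apply Focus to those lighter than $\mu$.
3. In each run with at least $n_0$ classes, execute a phase on the contraction of the current $f_w$, using $b=b_0$ and the value $\mu$ above. Discard the run if the phase fails.

Part 2 ensures that $\mu\le\min_{X\in\mathcal X}f_w(X)$, as the phase requires. A run executes at most $\ell:=\lceil2\log n/\log b_0\rceil$ phases, so we perform $\ell+1$ stages.

Fix a cut $S$. As long as $f_w(S)\le\tau$, every run that still preserves $S$ survives its next phase and preserves $S$ with conditional probability at least $\kappa=b_0^{-O(1/\varepsilon)}$, by Lemma 5.5. Given the past, these events are independent across runs. They can therefore be coupled to dominate independent coins of bias $\kappa$.

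If some run preserves $S$ to the end, then $S$ is collected and its weight reaches $\mu$. So the probability that $S$ ends with weight at most $\tau$ is at most $(1-\kappa^\ell)^Z$. Taking $Z:=\lceil2(n+m)\kappa^{-\ell}\rceil=\mathrm{poly}(n,m)$ makes this at most $e^{-2(n+m)}$. This permits a union bound over all $2^n$ sets and all epochs.

Each stage takes three rounds of polynomially many queries, and there are $O(\log m)$ epochs for fixed $\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
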